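# Linked Component Analysis of Gaussian Data Sets with a General Design: The Minimax Rate and an Exact Condition for Consistency

Claude

*Autonomous unpublished manuscript*

## Summary

Studies that measure the same features on different samples usually share some sources of variation and not others. Chen et al. (2021) modelled this by mutually orthogonal signal subspaces, assigned to the data sets by a known design, and gave a consistency theorem for a two-stage estimator. Here we determine when all the subspaces can be estimated consistently, and at what rate. We assume that the data are Gaussian, that each sample size $n_i$ is at least twice the signal rank and at least a constant multiple of the dimension, and that levels separating noise from signal are supplied. Where the gap between these levels is small, all covariance eigenvalues must lie within a constant multiple of the gap from them. For every design we obtain the minimax risk of the largest principal-angle error, up to constant factors and an additive term $\sum_i e^{-n_i}$. The numbers of data sets and subspaces may grow, and every signal may lie below the spectral detection threshold of its own data set. The rate is attained by a semidefinite program, which also selects the ranks.

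*Some key words:* Linked data; Minimax rate; Partially shared subspace; Semidefinite programming; Spiked covariance.

## 1. Introduction

### 1.1. Background

Gene expression is now measured in many tissues, at many developmental stages and with several technologies. A direction of variation may be present in all the resulting data sets, in some of them, or in one. Two-stage linked component analysis (2s-LCA; Chen et al., 2021) separates these cases. It estimates the signal space of each data set by principal component analysis, and then extracts the shared subspaces one at a time.

Theorem 1 of Chen et al. (2021) asserts consistency for a fixed design when the dimension and sample size are proportional, the effective ranks are bounded, and every signal exceeds the spectral detection threshold in its own data set. It gives neither a rate nor a converse.

### 1.2. Motivating Designs

Suppose that many weak data sets are available. No sample covariance matrix has an outlying eigenvalue, yet the collection may determine every subspace. Alternatively, suppose that components switch on successively along a time course. One accurate data set locates their joint span, and weaker ones must tell them apart. Some pairs of subspaces are then far easier to distinguish than others. A theory for general designs should cover both situations.

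### 1.3. Existing Literature

Shared structure has been modelled by common principal components (Flury, 1984), by joint and individual variation (Lock et al., 2013; Feng et al., 2018), and by personalized principal components (Shi & Al Kontar, 2024).

Most sharp theory targets one common subspace. Ma & Ma (2024) studied stacked singular value decomposition. Yang & Ma (2025) and Li & Lyu (2025) analysed averages of estimated projections, and Song et al. (2026) obtained the minimax rate for two views with comparable ranks. These last three analyses require each view to be informative by itself. Baharav et al. (2025) showed that pooling can succeed below the single-matrix threshold, and Agterberg (2026) treated a subspace common to many symmetric matrices. Yoon et al. (2026) considered two spiked covariance matrices with a partially shared subspace, with all spikes above the threshold. Several of these models allow non-orthogonal individual subspaces, so they are not special cases of ours.

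For one data set, the effective sample size used below appears in Cai et al. (2013), and lower bounds that sum over pairs of directions appear in Wahl (2022). Cai & Li (2017) gave deterministic perturbation bounds for joint block diagonalization.

Our semidefinite program and its dual certificate are those of quantum hypothesis testing (Holevo, 1973; Yuen et al., 1975). Gilman et al. (2022) studied a trace-constrained version and proved tightness near jointly diagonalizable inputs. For phase synchronization, Bandeira et al. (2017) and Zhong & Boumal (2018) proved tightness by checking a certificate at the noisy solution. We follow that plan, with a different treatment of the dependence between solution and noise.

### 1.4. Our Contribution

Let $r_k$ be the rank of the $k$th subspace, counting the pure noise space as one of the subspaces. Let $d_{kl}$ be the total effective sample size of the data sets that contain exactly one of subspaces $k$ and $l$, and let $\delta_k=\min_{l\ne k}d_{kl}$. Under Assumptions 1–3 below, and apart from the term $\sum_ie^{-n_i}$, the minimax risk for estimating all subspaces is of order $\min(1,\Delta)$, where

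$$
\Delta^2=\max_k\Delta_k^2+\max_j\frac{\log(1+j)}{\delta_{(j)}},\qquad \Delta_k^2=\sum_{l\ne k}\frac{r_l}{d_{kl}}+\frac{r_k}{\delta_k},\tag{1}
$$

and $\delta_{(1)}\le\delta_{(2)}\le\cdots$ are the ordered $\delta_k$. The constants do not depend on the design or the ranks, and no logarithmic factor is lost. When $\sum_ie^{-n_i}\to0$, uniform consistency is therefore possible exactly when $\Delta\to0$. We know of no earlier result of this kind for a general design.

Section 2 describes the model and the estimator. Section 3 proves the upper and lower bounds. Section 4 evaluates the rate for several designs, and Section 5 discusses the assumptions.

## 2. Models

### 2.1. Model Formulation

Following Chen et al. (2021), let the $j$th sample of the $i$th data set be

$$
y_{ij}=\sum_{k=1}^K\Theta_{ik}V_kf_{kij}+\epsilon_{ij}\in\mathbb R^p\qquad(i=1,\dots,I;\ j=1,\dots,n_i).\tag{2}
$$

The scores $f_{kij}\sim N(0,\Sigma_{ki})$ and errors $\epsilon_{ij}\sim N(0,\sigma_i^2\mathrm{Id})$, $\sigma_i>0$, are all independent. The matrices $V_k\in\mathbb R^{p\times r_k}$, $r_k\ge1$, are orthonormal and mutually orthogonal. The binary design matrix $\Theta$ is known and has distinct nonzero columns. The $\Sigma_{ki}$ need not commute across data sets.

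Write $Y_i=[y_{i1},\dots,y_{in_i}]$, $\Sigma_i=\operatorname{cov}(y_{ij})$ and $K_i=\sum_k\Theta_{ik}r_k$. Let $V_0$ be an orthonormal basis of the orthogonal complement of all signal subspaces, of dimension $r_0\ge1$, and put $\Theta_{i0}=0$. Block indices run over $0,\dots,K$, and $P_k=V_kV_k^T$.

We write $\|\cdot\|$ for the operator norm. The loss for subspace $k$ is

$$
\rho_k=\|\hat V_k\hat V_k^T-P_k\|.
$$

It is the sine of the largest principal angle when the estimated rank is correct, and is one otherwise.

### 2.2. Model Estimation

For each data set the method takes a noise level $\nu_i>0$ and a relative gap $\lambda_i>0$. The quantities in (1) are

$$
a_i=\frac{n_i\lambda_i^2}{1+\lambda_i},\qquad d_{kl}=\sum_ia_i|\Theta_{ik}-\Theta_{il}|.
$$

Thus $d$ is a metric on $\{0,\dots,K\}$. Put $\delta=\min_k\delta_k$ and $\eta=\sum_ie^{-n_i}$, and note that $\delta^{-1}\le\Delta^2$.

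The first stage produces matrices that are, in expectation, positive on the subspaces present and negative on those absent. They are centred with two synthetic features, in the spirit of the pseudovariables of Wu et al. (2007). The second stage extracts all subspaces together, so no order of extraction is needed.

**Algorithm 1.** Semidefinite linked component analysis.

*Result:* Estimated signal spaces $\hat V_1,\dots,\hat V_K$.

1. Form $Z_i$ by appending to $\nu_i^{-1/2}Y_i$ a row of independent $N(0,1)$ variables and a row of independent $N(0,1+\lambda_i)$ variables. Compute
$$
R_i=(\mathrm{Id}+Z_iZ_i^T/t_i)^{-1},\qquad t_i=n_i(1+\lambda_i)^{1/2}.
$$
Let $\bar R_i$ be the mean of the last two diagonal entries of $R_i$, and $R_i^{[p]}$ its leading $p\times p$ submatrix. Set $H_i=n_i\lambda_i(\bar R_i\,\mathrm{Id}-R_i^{[p]})$.

2. With $M_k=\sum_i\Theta_{ik}H_i$, solve
$$
\text{maximize }\sum_{k=0}^K\operatorname{tr}(M_kX_k)\quad\text{subject to }X_k\succeq0,\quad\sum_{k=0}^KX_k=\mathrm{Id}.\tag{3}
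$$

3. Let $\hat V_k$ contain the eigenvectors of the solution $\hat X_k$ with eigenvalues above $1/2$.

## 3. Theoretical Properties

Fix $\gamma>0$ and $\kappa\ge1$. Positive constants $C,c$ depend only on $\gamma$ and $\kappa$. The following conditions are imposed for every $i$.

*Assumption 1.* $p\le\gamma n_i$ and $K_i\le n_i/2$.

*Assumption 2.* $\sigma_i^2\le\nu_i$, and $\Sigma_{ki}+\sigma_i^2\mathrm{Id}\succeq\nu_i(1+\lambda_i)\mathrm{Id}$ whenever $\Theta_{ik}=1$.

*Assumption 3.* $\min\{1,\|\Sigma_i/\nu_i-\mathrm{Id}\|\}\le\kappa\lambda_i$.

No lower bound is placed on $\lambda_i$. Assumption 3 is vacuous when $\lambda_i\ge1/\kappa$, so such data sets may have arbitrarily large condition numbers.

In the proofs we rescale so that $\nu_i=1$ and choose coordinates in which $[V_0,\dots,V_K]=\mathrm{Id}$. A matrix $X$ has blocks $X_{kl}$, and $X^{\rm off}$ is $X$ with its diagonal blocks set to zero. Define

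$$
\|X\|_d^2=\sum_{k\ne l}d_{kl}\|X_{kl}\|_F^2,\qquad\|X\|_{1/d}^2=\sum_{k\ne l}\frac{\|X_{kl}\|_F^2}{d_{kl}},\qquad\Omega_k=\sum_ld_{kl}P_l,\qquad\Pi_i=\sum_k\Theta_{ik}P_k.
$$

Then

$$
\sum_ia_i\|X\Pi_i-\Pi_iX\|_F^2=\|X\|_d^2.\tag{4}
$$

For a tuple $H=(H_i)$ of symmetric matrices, let $|H|_*^2$ be the minimum of $\sum_i(\|B_i\|_F^2+z_i^2)/a_i$ over decompositions $H_i=B_i+z_i\mathrm{Id}$. The minimizing decomposition is linear in $H$. A dot denotes a directional derivative.

We use Gaussian concentration for Lipschitz functions and the following known results.

**Lemma 1.** *Let $G,G',G''$ be independent standard Gaussian vectors.*

(a) (Maurey–Pisier; Pisier, 1986.) *If $f$ is Lipschitz with values in a finite-dimensional normed space, then $E\|f(G)-Ef(G)\|\le(\pi/2)E\|\partial f(G)[G']\|$.*

(b) (Bobkov et al., 2001.) *If $f,g$ are bounded and locally Lipschitz with square-integrable gradients, and $G^\beta=\beta G+(1-\beta^2)^{1/2}G''$, then*
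$$
\operatorname{cov}\{f(G),g(G)\}=\int_0^1E\{\partial f(G^\beta)[G']\,\partial g(G)[G']\}\,d\beta.
$$

(c) (Anderson, 1955.) *Any seminorm of a centred Gaussian vector increases stochastically when the covariance increases in the semidefinite order.*

(d) (Krahmer et al., 2014, Theorem 3.5.) *For a bounded set $\mathcal B$ of matrices, $E\sup_{B\in\mathcal B}|BG|\le C\{\sup_{B\in\mathcal B}\|B\|_F+\gamma_2(\mathcal B,\|\cdot\|)\}$, where $\gamma_2$ is Talagrand's functional.*

(e) (Latała et al., 2018, Theorem 1.1.) *For a symmetric matrix with independent centred Gaussian entries on and above the diagonal, the expected operator norm is at most $C$ times the expected largest Euclidean norm of a row.*

(f) (Davidson & Szarek, 2001; Halko et al., 2011, Proposition 10.4.) *Let $G$ be $m\times n$. Then $\|G\|\le\sqrt n+\sqrt m+u$ with probability at least $1-e^{-u^2/2}$. If $m\le n$, the same holds for $s_{\min}(G)\ge\sqrt n-\sqrt m-u$. If $n\ge m+4$ and $u\ge1$, then $\mathrm{pr}\{\|G^\dagger\|\ge eu\sqrt n/(n-m+1)\}\le u^{-(n-m+1)}$.*

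We begin with the first stage. Write $Z_i=\Psi_i^{1/2}G_i$, where $\Psi_i=\operatorname{diag}(\Sigma_i,1,1+\lambda_i)$ and $G_i$ is standard Gaussian, and put $G=(G_i)$. The *signal rows* are the $K_i$ rows in blocks with $\Theta_{ik}=1$, together with the last row. Let $G_{i1}$ consist of the signal rows of $G_i$, and set

$$
\zeta_i=\max\{n_i^{-1/2}\|G_i\|,\ n_i^{1/2}/s_{\min}(G_{i1})\}\ge1,\qquad D_i=EH_i.
$$

**Lemma 2.** *Suppose that Assumptions 1–3 hold and every $n_i\ge14$. There are constants $c_0,C_1>0$ with the following properties.*

(a) *$D_i$ is block diagonal, $\|D_i\|\le Ca_i$, and $(2\Theta_{ik}-1)(D_i)_{kk}\succeq c_0a_i\mathrm{Id}$.*

(b) *$E\zeta_i^6\le C$, and the event $\mathcal A=\{\max_i\zeta_i\le C_1\}$ has probability at least $1-\eta^2$.*

(c) *The derivative of $H_i$ in direction $\dot G_i$ has the form*
$$
\dot H_i=\sqrt{a_i}\,\{L_i\dot G_iN_i+(L_i\dot G_iN_i)^T+\ell_i(\dot G_i)\mathrm{Id}\},\tag{5}
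$$
*where $\|L_i\|\|N_i\|\le3\zeta_i^3$ and the linear functional $\ell_i$ has norm at most $6\zeta_i^3$. The restriction of $G\mapsto H$ to $\mathcal A$ is $C$-Lipschitz into $|\cdot|_*$.*

*Proof.* Drop the index $i$ and put $\mu=1+\lambda$.

(a) Rotate within blocks so that $\Psi$ is diagonal, with entries $\mu_j$. Changing the signs of rows shows that $ER$ is diagonal. Call its entries $\varphi_j$.

Take two rows with $\mu_j\ge\mu_{j'}$. Let $B$ be $t\,\mathrm{Id}$ plus the sum of the outer products of all other rows of $Z$. For independent standard Gaussian $g,g'\in\mathbb R^n$, put
$$
x=g^T(B+\mu_{j'}g'g'^T)^{-1}g,\qquad x'=g^T(B+\mu_jg'g'^T)^{-1}g.
$$
The Schur complement formula gives $\varphi_j=E(1+\mu_jx)^{-1}$ and $\varphi_{j'}=E(1+\mu_{j'}x')^{-1}$. Since $x'\le x\le(\mu_j/\mu_{j'})x'$,
$$
0\le\varphi_{j'}-\varphi_j\le1-(\mu_{j'}/\mu_j)^2.\tag{6}
$$
Let $\varphi_-$ and $\varphi_+$ belong to the synthetic rows of variance $1$ and $\mu$. By (6) and Assumption 3, $|\varphi_j-\varphi_-|\le4\kappa\lambda/\mu$ for all $j$. This bounds $\|D\|$.

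By (6) and Assumption 2, signal rows have $\varphi_j\le\varphi_+$ and the other rows have $\varphi_j\ge\varphi_-$. It remains to show that $\varphi_--\varphi_+\ge c\lambda/\mu$. For this pair of rows,
$$
\varphi_--\varphi_+\ge E\frac{\lambda x}{(1+x)(1+\mu x)}.
$$
We have $x\le|g|^2/n\le4$ with probability at least $3/4$. By Lemma 1(f), with probability at least $7/8$ the non-signal rows form a matrix of norm at most $C\sqrt n$. In that case $B+g'g'^T$ has at least $n-K_i\ge n/2$ eigenvalues below $Ct$, so $x\ge cn/t\ge c/\mu$ with conditional probability at least $7/8$. Hence $c/\mu\le x\le4$ with probability at least $1/2$, which suffices.

(b) Lemma 1(f) gives $\mathrm{pr}(\sqrt n\|G_1^\dagger\|\ge2eu)\le u^{-n/2}$ and a Gaussian tail for $\|G\|$. Thus $E\zeta^6\le C$, and $\mathrm{pr}(\zeta>C_1)\le e^{-2n}$ for large $C_1$. Now sum over data sets.

(c) Let $Z_0$ be $Z$ with its signal rows set to zero. The largest $K_i+1$ singular values of $Z$ are at least $\sqrt{n\mu}/\zeta$. The others are at most $\|Z_0\|\le\zeta\sqrt n$. Since $s/(t+s^2)\le\min(1/s,s/t)$,
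$$
\|RZ\|/t\le\zeta/\sqrt{n\mu}.
$$
The signal columns of $\Psi^{1/2}$ form the matrix $(Z-Z_0)G_1^\dagger$, and the remaining columns have operator norm at most one. Therefore
$$
\|R\Psi^{1/2}\|\le1+(\|RZ\|+\|Z_0\|)\zeta/\sqrt n\le3\zeta^2.
$$
For two arguments $G,\tilde G$, the resolvent identity reads
$$
\tilde R-R=-t^{-1}\{R\Psi^{1/2}(\tilde G-G)\tilde Z^T\tilde R+RZ(\tilde G-G)^T\Psi^{1/2}\tilde R\}.
$$
Both claims follow because $n\lambda/\sqrt{n\mu}=\sqrt a$. □

The distances $d_{kl}$ may occupy many scales, so the second stage needs weighted norms. A matrix is *block scalar* if it has the form $\sum_ms_mP_m$. For a positive definite block scalar $S$, put
$$
\|X\|_S=\|\tilde X\|,\qquad\text{where }S\tilde X+\tilde XS=X,\quad\text{that is, }\tilde X_{mq}=X_{mq}/(s_m+s_q).
$$
Write $\|\cdot\|_{kl}$ and $\|\cdot\|_k$ for the norms given by
$$
S_{kl}=\Omega_k^{1/2}+\sqrt{d_{kl}}\,\mathrm{Id}\quad(k\ne l),\qquad S_k=\Omega_k^{1/2}+\sqrt{\delta_k}\,\mathrm{Id}.
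$$
For any tuple $H$ and orthogonal matrix $U$, define
$$
T_{kl}=\frac{U^T(M_l-M_k)U}{\sqrt{d_{kl}}},\qquad W_k=\sum_{l\ne k}T_{kl}P_l,\qquad\Lambda=\sum_lU^TM_lUP_l.
$$
Collect these in $F=(U,(T_{kl}),(W_k))$, with norm
$$
\|F\|=\max\{\|U\|,\ \max_{k\ne l}\|T_{kl}\|_{kl},\ \max_k\|W_k\|_k\}.
$$
Let $F^0$ be its value at $U=\mathrm{Id}$ and $H=D$. The matrix $D_{lk}=\sum_i(\Theta_{il}-\Theta_{ik})D_i$ is block diagonal with norm at most $Cd_{kl}$, so $\|F^0\|\le C$.

Put $b=\min(c_0/8,1/4)$. Call $U$ *admissible* for $H$ if $\Lambda$ and all the $U_{kk}$ are symmetric and $\|F-F^0\|<b$. Let $\mathcal G$ be the set of tuples that have an admissible $U$.

**Lemma 3.** *Assume the conditions of Lemma 2.*

(a) *If $H\in\mathcal G$, the admissible $U$ is unique, and $(UP_kU^T)_k$ is the unique solution of (3).*

(b) *The set $\mathcal G$ is open and $U$ is smooth on it. The function $h$, equal to $\|F-F^0\|$ on $\mathcal G$ and to $b$ elsewhere, is continuous.*

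(c) *The skew-symmetric matrix $A=U^T\dot U$ satisfies*
$$
c_0\|A\|_d\le|\dot H|_*,\qquad\|A_{kk}\|\le2\|A^{\rm off}P_k\|.\tag{7}
$$
*If only the $i$th component of $\dot H$ is nonzero, then also*
$$
c_0\|A\|_d\le\|U^T\dot H_iU\|_{1/d}.\tag{8}
$$

*Proof.* The matrix $\Gamma_k=\Lambda-U^TM_kU=W_k\Omega_k^{1/2}$ is symmetric and annihilates block $k$. Compress all matrices to the other blocks. There $\Phi=\Omega_k^{-1/2}\Gamma_k\Omega_k^{-1/2}$ solves
$$
\Omega_k^{1/2}\Phi+\Phi\Omega_k^{1/2}=W_k+W_k^T.
$$
Its value $\Phi^0$ at $(\mathrm{Id},D)$ is at least $c_0\mathrm{Id}$ by Lemma 2(a). Lemma A.1(b) gives $\|\Phi-\Phi^0\|\le4b\le c_0/2$. Hence, on the whole space,
$$
\Gamma_k\succeq(c_0/2)\Omega_k.\tag{9}
$$
The objective in (3) at $(UP_kU^T)$ exceeds its value at a feasible $(X_k)$ by $\sum_k\operatorname{tr}(\Gamma_kU^TX_kU)$. By (9) this is nonnegative. It vanishes only if each $U^TX_kU$ is supported on block $k$, and feasibility then forces $U^TX_kU=P_k$. Since $U_{kk}$ is positive definite, uniqueness of the polar decomposition determines $U$. This proves (a).

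Next linearize the symmetry conditions. We have $\langle A,\dot\Lambda\rangle=0$, and $A^TA=AA^T$. Expanding gives
$$
\sum_l\operatorname{tr}(P_lA^T\Gamma_lAP_l)=\tfrac12\sum_i\langle A\Pi_i-\Pi_iA,\ U^T\dot H_iU\rangle.
$$
The left side is at least $c_0\|A\|_d^2/2$ by (9). Multiples of the identity contribute nothing on the right. The Cauchy–Schwarz inequality and (4) yield the first part of (7). Each block of $A\Pi_i-\Pi_iA$ is zero or, up to sign, an off-diagonal block of $A$, which yields (8).

Symmetry of $(UA)_{kk}$ means that $U_{kk}A_{kk}+A_{kk}U_{kk}=N^T-N$, where $N=(UA^{\rm off})_{kk}$. Since $U_{kk}\succeq\mathrm{Id}/2$, the formula $A_{kk}=\int_0^\infty e^{-sU_{kk}}(N^T-N)e^{-sU_{kk}}ds$ gives the second part of (7).

In particular, $\dot H=0$ forces $A=0$. The symmetry conditions are $p(p-1)/2$ equations on the orthogonal group, because the diagonal blocks of $\Lambda$ are always symmetric. The implicit function theorem now gives openness and smoothness. Finally, suppose $H^{(j)}\to H$ with $h(H^{(j)})\le b'<b$. Any limit point of the corresponding $U^{(j)}$ is admissible for $H$. Thus $h$ is also continuous at points outside $\mathcal G$. □

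The next lemma is the main estimate.

**Lemma 4.** *Assume the conditions of Lemma 2 and fix $H\in\mathcal G$. Let $\dot H$ be a linear function of a standard Gaussian vector $g$, with $|\dot H|_*\le|g|$. Then*
$$
\mathrm{pr}\{\|\dot F\|>C(\Delta+u/\sqrt\delta)\}\le Ce^{-u^2}\qquad(u\ge0),\tag{10}
$$
*and $E\|AP_k\|\le C\Delta_k$. Moreover, $h$ is $C\delta^{-1/2}$-Lipschitz for $|\cdot|_*$.*

*Proof.* Call a random variable attached to a pair $k\ne l$ *small* if it exceeds $C(\Delta+u/\sqrt{d_{kl}})$ with probability at most $Ce^{-u^2}$, for all $u\ge0$. A variable indexed by $k$ alone is attached to a pair with $d_{kl}=\delta_k$. By Lemma A.3(a), the maximum of a family of small variables satisfies (10).

Call a matrix *tame* if it is linear in $g$ and has Frobenius norm at most $C|g|$. Its covariance is at most $C^2\mathrm{Id}$, so its $\|\cdot\|_{kl}$ norm is small by Lemmas 1(c) and A.3(b).

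Let $\Xi$ have zero diagonal blocks and independent $N(0,1/d_{kl})$ entries in block $(k,l)$. By (7), the covariance of $A^{\rm off}$ is at most that of $C\Xi$. Lemma A.3(c) and (7) show that $\|\dot U\|=\|A\|$ satisfies (10) and that $E\|AP_k\|\le C\Delta_k$.

*Products.* Let $S=S_{kl}$, and let $X=S\tilde X+\tilde XS$ be fixed with $\|\tilde X\|\le C$. Then
$$
XA=S(\tilde XA)+(\tilde XA)S+\tilde X(SA-AS).
$$
The triangle inequality gives $|\sqrt{d_{km}}-\sqrt{d_{kq}}|\le\sqrt{d_{mq}}$, so $\|SA-AS\|_F\le\|A\|_d$. The last term is therefore tame. Using transposition as well,
$$
\|XA\|_{kl}+\|AX\|_{kl}\le C\|A\|+\text{a small variable}.\tag{11}
$$

*The matrices $T_{kl}$.* We have
$$
\dot T_{kl}=d_{kl}^{-1/2}U^T(\dot M_l-\dot M_k)U+T_{kl}A-AT_{kl}.
$$
The last two terms are covered by (11). For the first, use the minimizing decomposition $\dot H_i=B_i+z_i\mathrm{Id}$. The contribution of the $B_i$ is tame by Cauchy–Schwarz. The $z_i$ contribute $\xi_{kl}\mathrm{Id}$, where $\xi_{kl}$ is centred Gaussian with variance at most one. Its norm is at most $|\xi_{kl}|/\sqrt{d_{kl}}$, which is small.

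*The matrices $W_k$.* We have
$$
\dot W_k=\sum_{l\ne k}\frac{U^T(\dot M_l-\dot M_k)UP_l}{\sqrt{d_{kl}}}-AW_k+W_kA(\mathrm{Id}-P_k)+\sum_{l\ne k}(T_{kl}-W_k)AP_l.\tag{12}
$$
In the first sum, the contribution of the $B_i$ has squared Frobenius norm at most $\sum_l\sum_i\|B_iUP_l\|_F^2/a_i\le|g|^2$, so it is tame. The contribution of the $z_i$ has $\|\cdot\|_k$ norm at most $\max_l|\xi_{kl}|/\sqrt{d_{kl}}$. The two middle terms are covered by (11) and Lemma A.1(a).

In the last sum only $A^{\rm off}$ matters, because $(T_{kl}-W_k)P_l=0$. By Lemma 1(c) we may replace $A$ by $\Xi$. We claim that
$$
(T_{kl}-W_k)(\Omega_l^\dagger)^{1/2}=X_lS_{kl}^{-1},\qquad\|X_l\|_{kl}\le C.\tag{13}
$$
Indeed, $X_lP_l=0$, and for $q\ne l$,
$$
X_lP_q=\frac{\sqrt{d_{kq}}+\sqrt{d_{kl}}}{\sqrt{d_{lq}}}(T_{kl}-W_k)P_q.
$$
If $d_{lq}\ge d_{kl}$, the scalar factor is at most $3$. Otherwise $q\ne k$, and the identity $M_l-M_k=(M_q-M_k)-(M_q-M_l)$ gives
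$$
X_lP_q=\frac{\sqrt{d_{kq}}+\sqrt{d_{kl}}}{\sqrt{d_{kl}}}\left(\frac{\sqrt{d_{kq}}-\sqrt{d_{kl}}}{\sqrt{d_{lq}}}\,W_k-W_l\right)P_q.
$$
Here the two fractions are at most $3$ and $1$ in absolute value. So $X_l$ is the sum of $T_{kl}$, $W_k$ and $W_l$, each multiplied on the right by a block scalar matrix of norm at most $3$. Lemma A.1(a) and (c) prove (13).

Solve $S_k\tilde X+\tilde XS_k=\sum_{l\ne k}(T_{kl}-W_k)\Xi P_l$. The columns of $\tilde X$ are independent. Those in block $k$ vanish, and those in block $l\neq k$ have covariance $J_lJ_l^T$, where
$$
J_l=(S_{kl}+2\sqrt{\delta_k}\,\mathrm{Id})^{-1}X_lS_{kl}^{-1}.
$$
Lemma A.1(d) gives $\|J_l\|\le C/\sqrt{d_{kl}}$ and $\|J_l\|_F\le C\Delta$. Since $\sum_{l\ne k}r_l/d_{kl}\le\Delta^2$, Lemma A.2 shows that $\|\tilde X\|$ is small. This proves (10).

Finally, apply (10) with a one-dimensional $g$ and let $u\to\infty$. This gives the deterministic bound $\|\dot F\|\le C\delta^{-1/2}|\dot H|_*$ on $\mathcal G$. As $h$ is continuous and is constant outside $\mathcal G$, it has the stated Lipschitz constant everywhere. □

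We can now prove the main result.

**Theorem 1.** *Under model (2) and Assumptions 1–3, Algorithm 1 satisfies*
$$
E\max_{1\le k\le K}\rho_k\le C(\Delta+\eta).
$$
*Suppose also that $\Delta\le c$. Then, with probability at least $1-C(e^{-c\delta}+\eta)$, program (3) has a unique solution, consisting of mutually orthogonal projections of ranks $r_0,\dots,r_K$. Furthermore, for every $k$,*
$$
E\rho_k\le C(\Delta_k+e^{-c\delta}+\eta).
$$

*Proof.* We may assume that $\Delta+\eta$ is below a small constant, since otherwise the claims are trivial. In particular every $n_i\ge14$.

*Step 1: a cutoff.* For $\alpha\in[0,1]$, put $H^\alpha=D+\alpha(H-D)$ and $h_\alpha=h(H^\alpha)$, and evaluate $U$ and $F$ at $H^\alpha$. Let
$$
\chi=\psi_1(h_\alpha)\,\psi_2(\max_i\zeta_i).
$$
Here $\psi_1$ falls linearly from one to zero on $[b/2,3b/4]$, $\psi_2$ does so on $[C_1,C_1+1]$, and both are constant on either side. Products with $\chi$ are defined to be zero where $\chi=0$.

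The function $\psi_2(\max_i\zeta_i)$ is $C$-Lipschitz in $G$. By Lemmas 2(c) and 4, $\chi$ and $\chi(F-F^0)$ are Lipschitz in $G$, and almost everywhere
$$
|\nabla\chi|\le C(\delta^{-1/2}+1_{\mathcal A^c}).\tag{14}
$$
On the support of $\chi$, (5) allows Lemma 4 to be applied, up to a constant factor, to the derivative in an independent Gaussian direction. Lemma 1(a) therefore gives
$$
E\big\|\chi(F-F^0)-E\{\chi(F-F^0)\}\big\|\le C(\Delta+\eta).\tag{15}
$$

*Step 2: the mean.* We use a sign symmetry, as Fan et al. (2019) did for sample eigenspaces. Let $J=\sum_k\pm P_k$, and replace every $G_i$ by $\operatorname{diag}(J,1,1)G_i$. This preserves the law of $G$ and the value of $\chi$. It conjugates every component of $F$ by $J$. Hence every component of $E\{\chi(F-F^0)\}$ is block diagonal.

Since $\|X^{\rm off}\|\le2\|X\|$, (15) gives $E(\chi\|U^{\rm off}\|)\le C(\Delta+\eta)$. Orthogonality and $U_{kk}\succ0$ imply $\|U_{kk}-\mathrm{Id}\|\le\|U^{\rm off}P_k\|^2\le\|U^{\rm off}\|$. Thus $E(\chi\|U-\mathrm{Id}\|)\le C(\Delta+\eta)$, and consequently
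$$
E(\chi\|U^TD_{lk}U-D_{lk}\|)\le C(\Delta+\eta)d_{kl}.
$$
Combining this with Lemma A.4 gives, for every block $m$,
$$
\big\|E[\chi\{U^T(M_l-M_k)U-D_{lk}\}_{mm}]\big\|\le C(\Delta+\eta)\sqrt{d_{kl}}\,(\sqrt{d_{km}}+\sqrt{d_{kl}}).
$$
In the norm of the $T_{kl}$ component, this block is divided by $2\sqrt{d_{kl}}(\sqrt{d_{km}}+\sqrt{d_{kl}})$. In the norm of the $W_k$ component only $m=l$ occurs, and the divisor is at least $2d_{kl}$. So $\|E\{\chi(F-F^0)\}\|\le C(\Delta+\eta)$, and (15) yields
$$
E(\chi h_\alpha)\le C(\Delta+\eta)\qquad(0\le\alpha\le1).\tag{16}
$$

*Step 3: removal of the cutoff.* On $\mathcal A$, the function $h_\alpha$ is $C\delta^{-1/2}$-Lipschitz in $G$. Extend it from $\mathcal A$ with the same constant and with values in $[0,b]$. The extension changes the mean by at most $b\eta^2$, so Gaussian concentration gives
$$
\mathrm{pr}(|h_\alpha-Eh_\alpha|>b/8)\le2e^{-c\delta}+\eta^2.\tag{17}
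$$
The map $\alpha\mapsto Eh_\alpha$ is continuous and vanishes at zero. Suppose it took the value $b/4$. By (17), with probability at least $1/2$ we would have both $\chi=1$ and $h_\alpha\ge b/8$, contradicting (16). Hence $Eh_1<b/4$. At $\alpha=1$, (17) now gives
$$
\mathrm{pr}(\chi<1)\le C(e^{-c\delta}+\eta).
$$

*Step 4: the losses.* On $\{\chi=1\}$, Lemma 3(a) gives the asserted solution of (3), and $\rho_k=\|U^{\rm off}P_k\|\le h_1$. The first claim follows from (16) and $e^{-c\delta}\le C\Delta$.

For the last claim, apply Lemma 1(a) to $\chi U^{\rm off}P_k$, which has mean zero by Step 2. Its derivative has norm at most $\chi\|AP_k\|+|\dot\chi|$. The first term has mean at most $C\Delta_k$ by Lemma 4. The second has mean at most $C\,\mathrm{pr}(\chi<1)$, because $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. □

For fixed $\Theta$ and $(r_k,n_i,\nu_i,\lambda_i)$, let $\mathcal P$ be the class of distributions (2) satisfying Assumptions 2 and 3.

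**Theorem 2.** *There is an absolute constant $c>0$ such that every estimator, possibly randomized, satisfies*
$$
\sup_{\mathcal P}\mathrm{pr}\{\rho_k\ge c\min(1,\Delta_k)\}\ge c\quad(1\le k\le K),\qquad\sup_{\mathcal P}\mathrm{pr}\Big\{\max_{1\le k\le K}\rho_k\ge c\min(1,\Delta)\Big\}\ge c.
$$

*Proof.* Use the submodel $\Sigma_i=\mathrm{Id}+\lambda_iU\Pi_iU^T$, where $U$ is orthogonal and the targets are $Q_k=UP_kU^T$. By (4), the Kullback–Leibler divergence between the laws indexed by $U$ and $U'$ is
$$
\tfrac14\sum_ia_i\|U\Pi_iU^T-U'\Pi_iU'^T\|_F^2=\tfrac14\|U'^TU\|_d^2.\tag{18}
$$

We first use Assouad's method. Take a coordinate vector $v$ in block $l$ and coordinate vectors $e_1,\dots,e_N$ outside it. Order them so that their block distances from $l$ satisfy $d_1\le\dots\le d_N$. Put
$$
\Upsilon^2=\sum_jd_j^{-1},\qquad\theta_j=\frac{\min(1,\Upsilon^{-1})}{10\sqrt{d_j}}.
$$
For $\xi\in\{-1,1\}^N$, let $U_\xi=O_N\cdots O_1$, where $O_j$ rotates $v$ towards $e_j$ through the angle $\xi_j\theta_j$.

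Suppose $\xi$ and $\xi'$ differ only at $j$. Then $U_{\xi'}^TU_\xi$ is a planar rotation through $2\theta_j$ inside the span of $v,e_1,\dots,e_j$. By the ordering, all distances among these coordinates are at most $2d_j$. So (18) is at most $4d_j\theta_j^2\le1/25$. By Pinsker's inequality, any guess of $\xi_j$ errs with probability at least $1/4$ under the uniform prior.

Next, $Q_lv=(v^TU_\xi v)U_\xi v$ and $\sum_j\theta_j^2\le1/100$, so $\xi_je_j^TQ_lv\ge\theta_j/2$. Given any estimate $\hat Q_l$, guess $\hat\xi_j=\operatorname{sign}(e_j^T\hat Q_lv)$. Then
$$
\|\hat Q_l-Q_l\|^2\ge\tfrac14\sum_j\theta_j^2\,1(\hat\xi_j\ne\xi_j).
$$
The sum is at most $\sum_j\theta_j^2$ and has mean at least a quarter of this. The error is therefore at least $c\min(1,\Upsilon)$ with probability at least $1/7$.

Taking $l=k$ and all coordinates outside block $k$ gives the first term of $\Delta_k^2$. For the second, take $l$ nearest to $k$ and let the $e_j$ span block $k$. Then $Q_k+Q_l$ is constant, so estimating $Q_k$ is equivalent to estimating $Q_l$. This proves the first assertion. If $k$ is nearest to block $0$, then $d_{kl}\le2d_{0l}$ for $l\ge1$, and hence $\Delta_0^2\le2\Delta_k^2$.

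It remains to obtain the terms $\log(1+j)/\delta_{(j)}$. For $j\le3$ they are at most $2\max_k\Delta_k^2$. For $j\ge4$ there are $M\ge j/2$ distinct unordered pairs $\{k,l\}$ with $d_{kl}\le\delta_{(j)}$. Fix a unit vector $v_k$ in each block. To each pair associate the rotation of the plane of $v_k,v_l$ through an angle $\theta$ with
$$
\sin^2\theta=\min\{1/2,\ \log M/(8\delta_{(j)})\}.
$$
By (18), each divergence from $U=\mathrm{Id}$ is at most $(\log M)/16$. Label a pair so that $k\ge1$. Then $|v_l^TQ_kv_k|$ equals $\sin\theta\cos\theta$ under that pair's hypothesis and vanishes under all others. The $M+1$ hypotheses are thus separated by $\sin\theta\cos\theta$. Fano's method (Tsybakov, 2009, Theorem 2.5) shows that the error is at least half this separation with probability at least $c$. □

The two theorems give the following characterization.

**Corollary 1.** *Under Assumption 1, if $\eta\le\Delta$, then*
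$$
\inf_{\hat V}\sup_{\mathcal P}E\max_{1\le k\le K}\rho_k\asymp\min(1,\Delta).
$$
*Along any sequence of problems satisfying Assumption 1, with $\gamma,\kappa$ fixed and $\eta\to0$, the following are equivalent:*

(i) *some estimator has $\max_k\rho_k\to0$ in probability, uniformly over $\mathcal P$;*

(ii) *Algorithm 1 has this property;*

(iii) *$\Delta\to0$.*

When the signals are strong, the inputs $\nu_i$ and $\lambda_i$ can be estimated at no cost in rate.

**Corollary 2.** *Under model (2), suppose that $p\le\gamma n_i$ and $1\le K_i<j_i=\lfloor\min(p,n_i)/8\rfloor$. Let $\lambda_i^*$ be the smallest eigenvalue of the matrices $\Sigma_{ki}/\sigma_i^2$ with $\Theta_{ik}=1$, and let $\Delta^*$ be (1) computed from the $\lambda_i^*$. If every $\lambda_i^*$ exceeds a constant depending on $\gamma$, an estimator using only the data, $\Theta$ and $\gamma$ satisfies*
$$
E\max_{1\le k\le K}\rho_k\le C\Big(\Delta^*+\sum_ie^{-cn_i}\Big).
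$$

*Proof.* Let $\hat\mu_j$ be the decreasing eigenvalues of the sample covariance of $m=\lfloor n_i/2\rfloor$ samples, and $\mu_j$ those of $\Sigma_i$. Let $G$ be the standardized data in the eigenbasis of $\Sigma_i$, and $G_{[j]}$ its first $j$ rows. The Courant–Fischer theorem gives
$$
\mu_js_{\min}(G_{[j]})^2/m\le\hat\mu_j\le\mu_j\|G\|^2/m.
$$
By Lemma 1(f), with probability at least $1-2e^{-cn_i}$ we have $C_2^{-1}\le\hat\mu_j/\mu_j\le C_2$ for all $j\le j_i$, where $C_2$ depends only on $\gamma$.

Set $\nu_i=C_2\hat\mu_{j_i}$, which on this event lies in $[\sigma_i^2,C_2^2\sigma_i^2]$. If $\lambda_i^*\ge2C_2^4$, the smallest sample eigenvalue exceeding $C_2\nu_i$ is $\hat\mu_{K_i}$. Define $1+\lambda_i$ as that eigenvalue divided by $C_2\nu_i$. Then Assumption 2 holds and $\lambda_i\ge\max\{1,\lambda_i^*/(2C_2^4)\}$. Apply Theorem 1 conditionally to the remaining samples, with $\kappa=1$ and $2\gamma$ in place of $\gamma$. On the exceptional events, bound the loss by one. □

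*Remark 1.* For a fixed design with fixed ranks, all $K_i\ge1$ and $n_i\asymp p$, Corollary 2 gives consistency when $\min_i\lambda_i^*\to\infty$. Some growth condition must also be added to Theorem 1 in the preprint of Chen et al. (2021), because one large eigenvalue is enough to bound an effective rank.

To see this, take two data sets with $n_i=p$ and unit noise. Give them a common component of variance $p$, and give the first an individual component of variance $2$. The assumptions of that theorem hold. Even if the common direction is revealed, the remaining problem has $\Delta^2\ge3(p-1)/(4p)$, so Theorem 2 excludes uniform consistency. This reflects the eigenvector inconsistency described by Paul (2007).

## 4. Examples of Designs

Throughout this section, Assumptions 1–3 hold, $r_0\ge p/2$, $n_i=p$ and $\eta\to0$.

### 4.1. Factorial Designs

Consider an $m\times m$ layout, $m\ge2$, with common, row, column and individual subspaces and all $a_i=a$. Then $\Delta_k^2$ has order $p/(m^2a)$ for the common subspace, $p/(ma)$ for row and column subspaces, and $p/a$ for individual subspaces. This is the ordering of accuracies that Chen et al. (2021) observed in simulations with $m=2$.

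### 4.2. Many Weak Data Sets

Suppose any two columns of $\Theta$, including the zero column, differ in at least $I/4$ positions, and all $\lambda_i=\lambda\le1$. Then $\Delta^2\asymp1/(I\lambda^2)$. All subspaces can be estimated consistently exactly when $\lambda\sqrt I\to\infty$. By comparison, the first stage of 2s-LCA looks for outlying eigenvalues, for which the classical threshold is a spike of size one.

### 4.3. Time Courses

Let there be $K\ge2$ subspaces of rank $r$, and let data set $i\in\{1,\dots,K\}$ contain subspaces $1,\dots,i$. Suppose $\lambda_K\ge1$ and $\lambda_i=\lambda\le1$ for $i<K$. Then $d_{kl}=a_1|k-l|$ for $k,l\ge1$, and
$$
\Delta^2\asymp\frac1{\lambda_K}+\frac{r\log K}{p\lambda^2}.
$$
The factor $r\log K$ comes from a harmonic sum, to which every scale of distance contributes equally. Consistency can hold while $\delta$ is far smaller than $p$, so a bound of the form $p/\delta$ would miss the true condition.

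## 5. Discussion

Under our assumptions, the difficulty of a linked design is determined by the ranks and by a weighted Hamming distance between the columns of the design matrix. A data set helps to separate two subspaces when it contains exactly one of them. By orthogonality, it can thus be informative about a subspace that it does not contain.

The proof of Theorem 1 uses isotropy of the noise only through the block diagonal form of $\Sigma_i$ and the eigenvalue bounds in Assumptions 2 and 3. Gaussianity, independence of the scores, mutual orthogonality and knowledge of the design are used in an essential way. We have not treated sample sizes much smaller than $p$, weak data sets that violate Assumption 3, or estimation of $\nu_i$ and $\lambda_i$ outside the setting of Corollary 2. Program (3) can be solved to prescribed accuracy in polynomial time, but we have not studied its numerical performance.

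## Appendix

### Technical Details

**Lemma A.1.** *Let $S,S'$ be positive definite block scalar matrices, and let $s$ be the smallest eigenvalue of $S$.*

(a) *$\|X^T\|_S=\|X\|_S\le\|X\|/(2s)$, and $\|XB\|_S\le\|X\|_S\|B\|$ for block scalar $B$.*

(b) *$\|X\|_S\le(1+\|S-S'\|/s)\|X\|_{S'}$.*

(c) *$\|X\|_{kl}\le2\|X\|_k$ and $\|X\|_{kl}\le3\|X\|_l$.*

(d) *$\|S_{kl}^{-1}\|_F\le\Delta$. The matrix $S_{kl}^{-1}XS_{kl}^{-1}$ has operator norm at most $2\|X\|_{kl}/\sqrt{d_{kl}}$ and Frobenius norm at most $2\Delta\|X\|_{kl}$.*

*Proof.* Part (a) follows from $\tilde X=\int_0^\infty e^{-uS}Xe^{-uS}du$.

For (b), write $X=S'X'+X'S'$. Then
$$
X=SX'+X'S+(S'-S)X'+X'(S'-S),
$$
and (a) applies to the last two terms.

Part (c) follows from (b), since $\|S_{kl}-S_k\|\le\sqrt{d_{kl}}$ and $\|S_{kl}-S_l\|\le2\sqrt{d_{kl}}$.

For (d), use $\|S_{kl}^{-1}\|_F^2\le\sum_{m\ne k}r_m/d_{km}+r_k/d_{kl}$ and $S^{-1}XS^{-1}=\tilde XS^{-1}+S^{-1}\tilde X$. □

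**Lemma A.2.** *Let $X$ have independent centred Gaussian columns with covariances $\Phi_j$. Then*
$$
E\|X\|\le C\Big\{\max_j(\operatorname{tr}\Phi_j)^{1/2}+\Big(\sum_j\|\Phi_j\|\Big)^{1/2}\Big\}.
$$
*Moreover, $\|X\|$ exceeds its mean by more than $u\max_j\|\Phi_j\|^{1/2}$ with probability at most $e^{-u^2/2}$.*

*Proof.* For a unit vector $w$, write $Xw=B_wg$, where $B_w=[w_1\Phi_1^{1/2},w_2\Phi_2^{1/2},\dots]$ and $g$ is standard Gaussian. Then
$$
\|B_w\|_F^2\le\max_j\operatorname{tr}\Phi_j,\qquad\|B_w-B_{w'}\|^2\le\sum_j(w_j-w_j')^2\|\Phi_j\|.
$$
The last expression is the squared canonical distance of the Gaussian process $w\mapsto\sum_jw_j\|\Phi_j\|^{1/2}g_j$. Its expected supremum is at most $(\sum_j\|\Phi_j\|)^{1/2}$. By the majorizing measure theorem (Talagrand, 2005), the $\gamma_2$ functional is at most a constant times this expected supremum. Apply Lemma 1(d) and Gaussian concentration. □

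**Lemma A.3.** *With the terminology of the proof of Lemma 4, the following hold.*

(a) *The maximum over $k\ne l$ of small variables satisfies the tail bound (10).*

(b) *If $G$ is a standard Gaussian $p\times p$ matrix, then $\|G\|_{kl}$ is small.*

(c) *$E\|\Xi P_k\|\le C\Delta_k$, and $\|\Xi\|$ satisfies the tail bound (10).*

*Proof.* By (1) and $e^{-x}\le1/x$,
$$
\sum_{k\ne l}e^{-3\Delta^2d_{kl}}\le\sum_ke^{-2\Delta^2\delta_k}\sum_{l\ne k}\frac1{\Delta^2d_{kl}}\le\sum_{j\ge1}(1+j)^{-2}\le1.
$$
Use the definition of smallness at level $(3\Delta^2d_{kl}+u^2)^{1/2}$ and take a union bound. This proves (a).

For (b), let $s_m$ be the block values of $S_{kl}$. A column of $\tilde G$ in block $m$ has covariance $(S_{kl}+s_m\mathrm{Id})^{-2}$. Its trace is at most $\Delta^2$ and its norm is at most $s_m^{-2}\le1/d_{kl}$. Since $\sum_mr_ms_m^{-2}\le\Delta^2$, Lemma A.2 applies.

For (c), Lemma A.2 shows that $\|\Xi P_k\|$ is small and has mean at most $C\Delta_k$. By (a), the largest column norm of $\Xi$ has mean at most $C\Delta$. The same is true of rows, because $\Xi^T$ has the same law. Lemma 1(e), applied to the symmetric dilation of $\Xi$, gives $E\|\Xi\|\le C\Delta$. All variances are at most $1/\delta$, so Gaussian concentration gives the tail. □

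**Lemma A.4.** *In the setting of Step 1 of the proof of Theorem 1, for $k\ne l$ and every $m$,*
$$
\big\|E[\chi\{U^T(M_l-M_k-D_{lk})U\}_{mm}]\big\|\le C(\Delta+\eta)\sqrt{d_{kl}}\,(\sqrt{d_{km}}+\sqrt{d_{kl}}).
$$

*Proof.* Let $\mathcal I=\{i:\Theta_{ik}\ne\Theta_{il}\}$ and $B=\sum_{i\in\mathcal I}(\Theta_{il}-\Theta_{ik})H_i$. At $H^\alpha$ we have $M_l-M_k-D_{lk}=\alpha(B-EB)$. The matrix in the statement is symmetric. It therefore suffices to bound $E\langle B-EB,\chi uu^T\rangle$, where $u=Uv$ and $v$ is a fixed unit vector in block $m$.

By Lemma 1(b), this quantity is the integral over $\beta\in[0,1]$ of
$$
E\{\dot\chi\,u^T\dot Bu+2\chi\,u^T\dot BUP_mAv+2\chi\,u^T\dot BUA^{\rm off}v\}.\tag{A1}
$$
All derivatives are in direction $G'$. The derivative $\dot B$ is taken at $G^\beta$, and the others at $G$. A star marks quantities evaluated at $G^\beta$, and $E'$ denotes expectation over $G'$. Put $\omega^2=\sum_{i\in\mathcal I}a_i(\zeta_i^*)^6$. Lemma 2 gives $E\omega^2\le Cd_{kl}$, and $E'(x^T\dot By)^2\le C\omega^2$ for unit vectors $x,y$ not depending on $G'$.

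By (14), the first term of (A1) is at most $CE(\omega|\nabla\chi|)\le C\sqrt{d_{kl}}(\Delta+\eta)$ in absolute value. This suffices because $d_{kl}\ge\Delta^{-2}\ge1$.

By Lemma 4, $E'\|A\|^2\le C\Delta^2$ on the support of $\chi$. The second term is therefore at most $C\Delta\sqrt{r_md_{kl}}$. This suffices because $r_m\le\Delta^2\delta_m\le\max(d_{km},d_{kl})$.

For the third term we use the product form (5). Let $e_j$ run over the coordinate vectors outside block $m$, and let $d_j$ be the distance from the block of $e_j$ to $m$. Since $u\perp Ue_j$, the scalar part of (5) drops out, and
$$
u^T\dot H_i^*Ue_j=\langle G_i',\Gamma_{ij}\rangle,\qquad\Gamma_{ij}=\sqrt{a_i}\,L_i^{*T}\{u(Ue_j)^T+(Ue_j)u^T\}N_i^{*T}.
$$
Let $A^{ij}$ be the value of $A$ for the direction that equals $\Gamma_{ij}$ in data set $i$ and zero elsewhere. By linearity in $G'$,
$$
E'(u^T\dot BUA^{\rm off}v)=\sum_{i\in\mathcal I}(\Theta_{il}-\Theta_{ik})\sum_je_j^TA^{ij}v.
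$$

Substitute $\Gamma_{ij}$ into (5), now evaluated at $G$. Up to a multiple of the identity, the resulting $U^T\dot H_i^\alpha U$ is $a_i$ times a sum of two matrices of the form $x(Ne_j)^T$ and their transposes. Neither $x$ nor $N$ depends on $j$, and $|x|\|N\|\le C(\zeta_i^*)^3$ on the support of $\chi$. Each row of $N$ has Euclidean norm at most $\|N\|$, so
$$
\sum_j\|x(Ne_j)^T\|_{1/d}^2\le|x|^2\|N\|^2\max_q\sum_{q'\ne q}\frac{r_{q'}}{d_{qq'}}\le|x|^2\|N\|^2\Delta^2.
$$
Now $|e_j^TA^{ij}v|\le\|A^{ij}\|_d/\sqrt{d_j}$. By Cauchy–Schwarz and (8),
$$
\sum_j|e_j^TA^{ij}v|\le\Big(\sum_jd_j^{-1}\Big)^{1/2}\Big(\sum_j\|A^{ij}\|_d^2\Big)^{1/2}\le Ca_i(\zeta_i^*)^3\Delta^2.
$$
Summing over $i\in\mathcal I$ and taking expectations bounds the third term by $C\Delta^2d_{kl}$. □

## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

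Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Baharav, T. Z., Nicol, P. B., Irizarry, R. A. & Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

Bandeira, A. S., Boumal, N. & Singer, A. (2017). Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Math. Program.* 163, 145–167.

Bobkov, S. G., Götze, F. & Houdré, C. (2001). On Gaussian and Bernoulli covariance representations. *Bernoulli* 7, 439–451.

Cai, T. T., Ma, Z. & Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41, 3074–3110.

Cai, Y. & Li, R.-C. (2017). Perturbation analysis for matrix joint block diagonalization. arXiv:1703.00591.

Chen, H., Caffo, B., Stein-O'Brien, G., Liu, J., Langmead, B., Colantuoni, C. & Xiao, L. (2021). Two-stage linked component analysis for joint decomposition of multiple biologically related data sets. bioRxiv, doi:10.1101/2021.03.22.435728.

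Davidson, K. R. & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366. North-Holland.

Fan, J., Wang, D., Wang, K. & Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47, 3009–3031.

Feng, Q., Jiang, M., Hannig, J. & Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166, 241–265.

Flury, B. N. (1984). Common principal components in k groups. *J. Amer. Statist. Assoc.* 79, 892–898.

Gilman, K., Burer, S. & Balzano, L. (2022). A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.

Halko, N., Martinsson, P.-G. & Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53, 217–288.

Holevo, A. S. (1973). Statistical decision theory for quantum systems. *J. Multivariate Anal.* 3, 337–394.

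Krahmer, F., Mendelson, S. & Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67, 1877–1904.

Latała, R., van Handel, R. & Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214, 1031–1080.

Li, J. & Lyu, Z. (2025). Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting. arXiv:2512.02866.

Lock, E. F., Hoadley, K. A., Marron, J. S. & Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Statist.* 7, 523–542.

Ma, Z. & Ma, R. (2024). Optimal estimation of shared singular subspaces across multiple noisy matrices. arXiv:2411.17054.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 1617–1642.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 167–241.

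Shi, N. & Al Kontar, R. (2024). Personalized PCA: decoupling shared and unique features. *J. Mach. Learn. Res.* 25, 1–82.

Song, X., Yang, Y. & Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Talagrand, M. (2005). *The Generic Chaining.* Springer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. H. Poincaré Probab. Statist.* 58, 1565–1589.

Wu, Y., Boos, D. D. & Stefanski, L. A. (2007). Controlling variable selection by the addition of pseudovariables. *J. Amer. Statist. Assoc.* 102, 235–243.

Yang, Y. & Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

Yoon, C., Kim, M., Jung, S. & Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.

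Yuen, H. P., Kennedy, R. S. & Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Trans. Inform. Theory* 21, 125–134.

Zhong, Y. & Boumal, N. (2018). Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28, 989–1016.
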